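# A Phase Transition in the Minimax Rate of Perturbed Second-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Ciosek, Rafiee, Ghiassian and Felicioni (2026) estimate the second-order calibration error of a sech-perturbed predictor at rate $O_h(\log^{3/2}n/\sqrt n)$, prove an $\Omega(1/\sqrt n)$ lower bound, and ask whether the logarithm is necessary. We close this gap and determine the dependence on the bandwidth $h$. The minimax risk has a phase transition at $\log\log n\sim 1/(2h)$. Above it, the risk lies between $1/(128\sqrt n)$ and $4/\sqrt n$, so no logarithm is needed for any fixed $h$. Below it, provided $nh^2\ge\log^2(e/h)$, the risk of estimation from perturbed scores has exact order
$$\frac{L}{h\sqrt{n\log(eL/h)}},\qquad L=\log(e+nh^2).$$
If the scores before perturbation are also recorded, the exact order in this range is $1/(h\sqrt{n\log(e/h)})$. We also improve the finite-sample guarantee for second-order Platt scaling.

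## 1 Introduction

A higher-order predictor reports a probability together with a variance that is meant to express epistemic uncertainty. The variance has this meaning when the predictor is second-order calibrated (Ahdritz et al., 2025). The calibration error of an arbitrary predictor cannot be estimated from finite data. Ciosek, Rafiee, Ghiassian and Felicioni (2026), henceforth CRGF, showed that it can be once the scores are perturbed by sech noise of bandwidth $h$. The perturbation makes the calibration functions analytic, and polynomial regression then has error $O_h(\log^{3/2}n/\sqrt n)$.

Their result leaves two questions. Is the logarithmic factor needed? And how does the risk depend on $h$, which must be small for the perturbation to be harmless? Their lower bound of $1/(128\sqrt n)$ contains neither a logarithm nor the bandwidth.

Both answers depend on how nearly calibrated a perturbed predictor can be. The calibration error is an $L^1$ norm, and such a norm is hard to estimate when its argument is nearly zero on a large set. We show that a perturbed predictor is never exactly calibrated on an open set. However, its mean can be calibrated on such a set to accuracy roughly $\exp(-e^{1/(2h)})$. The problem changes character when $n^{-1/2}$ crosses this level.

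**Contributions.**

1. **Margin condition** (Lemma 1): every sech-perturbed predictor satisfies a margin condition with exponent $e^{-1/(2h)}$, up to a factor polynomial in $h$.
2. **Fixed-$h$ estimation at $O(1/\sqrt n)$** (Proposition 1): above the transition, an estimator based on perturbed scores has error at most $4/\sqrt n$.
3. **Bandwidth-explicit estimation** (Proposition 2): for every $n$, we give upper bounds whose constants do not depend on $h$.
4. **Rate tightness** (Proposition 3): these upper bounds are optimal below the transition, logarithms included.
5. **Recalibration** (Corollary 2): second-order Platt scaling attains error $O(L/(h\sqrt n))$, or $O(1/(h\sqrt n))$ if the original scores are recorded.

## 2 Setup

We use the distribution-free setting of CRGF. A 2-snapshot consists of an input $X$ and two labels $Y^{(1)},Y^{(2)}$ that are independent $\mathrm{Bernoulli}(f^*(X))$ given $X$. The original predictor outputs a mean and a variance,
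$$U=U(X)\in\mathcal F=\{u:0\le u_1\le1,\ 0\le u_2\le u_1(1-u_1)\}.$$
Let $\mathcal R=[0,1]\times[0,\frac14]$ and $\kappa_h(x)=\operatorname{sech}(x/h)/(\pi h)$.

**Definition 1 (Perturbed predictor and calibration error).** Given $U=u$, the perturbed score $S$ is drawn, independently of everything else, from the density
$$k_h(t\mid u)=\frac{\kappa_h(t_1-u_1)\,\kappa_h(t_2-u_2)}{\mathcal N(u)},\qquad t\in\mathcal R,$$
where $\mathcal N(u)$ is the normalizer. Put
$$Z_1=Y^{(1)},\quad Z_2=Y^{(1)}Y^{(2)},\qquad v_1(t)=t_1,\quad v_2(t)=t_1^2+t_2.$$
The calibration functions are $\eta_j(t)=\mathbb E[Z_j\mid S=t]$. With $\Delta_j=\eta_j-v_j$, the calibration error is
$$\mathrm{CE}_2^{\rm pert}=\mathbb E|\Delta_1(S)|+\mathbb E|\Delta_2(S)|.$$

Let $q$ be the density of $S$. Then
$$\mathrm{CE}_2^{\rm pert}=\sum_{j=1}^2\int_{\mathcal R}|g_j|,\qquad g_j(t)=q(t)\Delta_j(t)=\mathbb E\big[k_h(t\mid U)(Z_j-v_j(t))\big].\tag{1}$$
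We write
$$\bar h=\frac h{1+h},\qquad L=\log(e+nh^2).$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We have $c\le\mathcal N(u)\le1$ for $h\le1$, and $k_h\le C\bar h^{-2}$ for all $h$.

**Goals.** We study the minimax risk $\inf\sup\mathbb E|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2^{\rm pert}|$. The infimum is over possibly randomized estimators based on $n$ i.i.d. observations, and the supremum is over all distributions and original predictors. We distinguish two observation models.

- In the *perturbed-score model*, an observation is $(S,Y^{(1)},Y^{(2)})$ and the risk is $R_{\rm pert}(n,h)$. The estimator of CRGF is a function of these data.
- In the *original-score model*, an observation is $(U,Y^{(1)},Y^{(2)})$ and the risk is $R_{\rm orig}(n,h)$.

The target is the same in both models. Since $S$ can be simulated from $U$, we have $R_{\rm orig}\le R_{\rm pert}$. Our lower bound for $R_{\rm orig}$ also holds when the inputs $X$ are revealed (Remark 1). Table 1 summarizes the results.

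| | $\log\log n\le(\frac12-\varepsilon)/h$ | $\log\log n\ge(\frac12+\varepsilon)/h$ |
|---|---|---|
| $R_{\rm pert}(n,h)$ | $\dfrac{L}{h\sqrt{n\log(eL/h)}}$ | $\dfrac1{\sqrt n}$ |
| $R_{\rm orig}(n,h)$ | $\dfrac{1}{h\sqrt{n\log(e/h)}}$ | $\dfrac1{\sqrt n}$ |

*Table 1: Minimax risks for $h\le1$ and $nh^2\ge\log^2(e/h)$, up to factors depending only on $\varepsilon$.*

**Results used from CRGF.** We rely on three facts.

**(F1)** (Proof of their Proposition 1, Step 3.) Let $\theta_h=\frac{\pi h}4+\sqrt{1+\pi^2h^2/16}$, $l=\lceil2\log n/\log\theta_h\rceil$ and $B_h=16\sqrt2\,\theta_h/(\theta_h-1)^2$. Their constrained degree-$l$ least-squares fits, computed from $n\ge2$ perturbed observations, satisfy
$$\mathbb E\int(\hat\eta_j-\eta_j)^2q\le\frac{5B_h^2}{n^4}+\frac{406(l+1)^2\log(3n)+408}{n}\le\frac{C\log^3n}{\bar h^4n}.$$

**(F2)** (Their Proposition 2 and its proof.) For all $n$ and $h$, $R_{\rm orig}(n,h)\ge1/(128\sqrt n)$. Their hard instances have a single input, so the bound holds in both models.

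**(F3)** (Proof of their Corollary 2.) Given $\hat\eta_1,\hat\eta_2:\mathcal R\to[0,1]$, let $b$ be $\hat\eta_2$ clipped to $[\hat\eta_1^2,\hat\eta_1]$, and let $\hat T=(\hat\eta_1,b-\hat\eta_1^2)(S)$. Write $\mathrm{CE}_2(\hat T)$ for the error of Definition 1 with $\hat T$ in place of $S$. Then
$$\mathrm{CE}_2(\hat T)\le3\int|\hat\eta_1-\eta_1|q+\int|\hat\eta_2-\eta_2|q.$$

## 3 The Sech Perturbation, Margins and Estimation

**Key insight: calibration must fail outside the score range.** The function $\eta_j$ continues analytically along the whole real $t_1$-axis and stays in $[0,1]$ there. The polynomial $v_j$ does not stay in $[0,1]$. In fact, the two are visibly different just outside each end of $[0,1]$. Analyticity carries this discrepancy inwards, with a loss of $e^{r/h}$ in the exponent over a distance $r$. No score is further than $\frac12$ from an end, which explains the constant in the transition.

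### 3.1 The margin lemma

The following lemma is proved in Appendix A.2.

**Lemma 1 (Margin condition).** There are absolute constants $c,C$ such that, with $\alpha_h=c\,\bar h^5e^{-1/(2h)}$, every perturbed predictor satisfies
$$\Pr(|\Delta_j(S)|\le\delta)\le C\bar h^{-2}\delta^{\alpha_h}\qquad(h>0,\ 0<\delta\le1,\ j=1,2).$$

### 3.2 Linear estimation

Below the transition, we start from nearly unbiased estimates of $g_j$. Let $h\le1$, and define the effective dimension
$$M=h^{-2}\ \ \text{(original scores)},\qquad M=(L/h)^2\ \ \text{(perturbed scores)}.\tag{2}$$
To handle the boundary, parametrize $\mathcal R$ by $t(\vartheta)=\big(\frac{1-\cos\vartheta_1}2,\frac{1-\cos\vartheta_2}8\big)$ with $\vartheta\in[0,\pi]^2$. Let $\Theta=t^{-1}(S)$, and let $f(\vartheta\mid u)$ be its density given $U=u$.

Let $V_N$ be the de la Vallée Poussin kernel. It is even and $2\pi$-periodic, has $L^1$ norm at most $3$ and sup norm at most $CN$, and convolution with it fixes trigonometric polynomials of degree at most $N$. With $N=\lceil2e\lceil L\rceil/h\rceil$, define the weight of an observation by
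$$H_\vartheta=\begin{cases}f(\vartheta\mid U)&\text{(original scores)},\\ \prod_{r=1}^2\big[V_N(\vartheta_r-\Theta_r)-V_N(\vartheta_r+\Theta_r)\big]&\text{(perturbed scores)}.\end{cases}$$

**Lemma 2 (Weights).** There is an absolute constant $C_1$ such that, in both models and for every $u$,
$$|H_\vartheta|\le C_1M,\qquad\int|H_\vartheta|\,d\vartheta\le C_1,\qquad\int\big|\mathbb E[H_\vartheta\mid U=u]-f(\vartheta\mid u)\big|\,d\vartheta\le\frac{C_1M}n.$$

The proof is in Appendix A.3.

## 4 Our Algorithms and Estimators

The first algorithm uses regression only to learn the sign of $\Delta_j$. It is a two-moment version of the variational estimator of Berta et al. (2026).

**Algorithm 1 (Above the transition).**

1. Compute the fits $\hat\eta_1,\hat\eta_2$ of (F1) from the first $\lfloor n/2\rfloor$ observations.
2. Set $\hat s_j=1$ where $\hat\eta_j\ge v_j$, and $\hat s_j=-1$ elsewhere.
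3. Return the average of $\sum_j\hat s_j(S)(Z_j-v_j(S))$ over the remaining observations.

The second algorithm does not need the signs to be learnable. It truncates the formula
$$|\mu|=\frac2\pi\int_0^\infty\frac{1-\cos\omega\mu}{\omega^2}\,d\omega\tag{3}$$
and estimates the truncated integral without bias.

**Algorithm 2 (Any sample size).** Put $\nu=n/4$ and $\Lambda=\frac18\log(eM)$.

1. Take two disjoint subsamples $\Pi,\Pi'$ with independent $\mathrm{Poisson}(\nu)$ sizes. Return $0$ if this needs more than $n$ observations.
2. For each $j$, put $w_\vartheta=H_\vartheta\,(Z_j-v_j(t(\vartheta)))/(2C_1M)$ and compute
$$\hat\lambda_\vartheta=\sum_{o\in\Pi'}|w_\vartheta(o)|,\qquad\Omega_\vartheta=\Big(16+\frac{\hat\lambda_\vartheta}\Lambda\Big)^{-1/2},\qquad G_\vartheta(\omega)=\prod_{o\in\Pi}(1+i\omega w_\vartheta(o)),$$
$$\hat I_j=\frac M\nu\int_{[0,\pi]^2}\frac2\pi\int_0^{\Omega_\vartheta}\frac{1-\operatorname{Re}G_\vartheta(\omega)}{\omega^2}\,d\omega\,d\vartheta.$$
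3. Return $2C_1(\hat I_1+\hat I_2)$, clipped to $[0,\frac94]$.

## 5 Main Theoretical Result

**Proposition 1 (Estimation at the parametric rate).** There is an absolute constant $C_0$ with the following property. For every $h>0$ and every $n$ with
$$\log n\ge C_0\,\bar h^{-6}e^{1/(2h)},$$
Algorithm 1 satisfies
$$\mathbb E\big|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2^{\rm pert}\big|\le\frac4{\sqrt n}$$
for every distribution and original predictor.

Together with (F2), this shows that the minimax rate is exactly $n^{-1/2}$ for each fixed $h$, in both models. The proof is in Appendix A.4. Since the threshold is very large for small $h$, we also need the risk below it.

**Proposition 2 (Bandwidth-explicit estimation).** For $0<h\le1$ and $n\ge1$, with $M$ as in (2), Algorithm 2 satisfies
$$\mathbb E\big|\widehat{\mathrm{CE}}_2-\mathrm{CE}_2^{\rm pert}\big|\le C\sqrt{\frac M{n\log(eM)}}+\frac{CM}n$$
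for every distribution and original predictor. In particular, if $nh^2\ge\log^2(e/h)$, then
$$R_{\rm pert}(n,h)\le\frac{CL}{h\sqrt{n\log(eL/h)}},\qquad R_{\rm orig}(n,h)\le\frac C{h\sqrt{n\log(e/h)}}.$$

The proof is in Appendix A.5.

**Origin of the logarithms.** The perturbation damps frequency $\xi$ by about $e^{-\pi h|\xi|/2}$. With original scores, the sampling noise is damped along with the signal, and about $1/h$ frequencies matter in each coordinate. With perturbed scores, only the signal is damped, and it can stay above the noise up to frequency about $L/h$. This gives the two values of $M$. The factor $\sqrt{\log M}$ is the usual gain from estimating an $L^1$ norm directly, without estimating the function.

## 6 Lower Bound and Minimax Optimality

The following proposition is proved in Appendix B.

**Proposition 3 (Minimax lower bound below the transition).** For each $\varepsilon\in(0,\frac12)$ there is $c_\varepsilon>0$ with the following property. If $0<h\le1$, $nh^2\ge\log^2(e/h)$ and $\log n\le e^{(1/2-\varepsilon)/h}$, then
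$$R_{\rm pert}(n,h)\ge\frac{c_\varepsilon L}{h\sqrt{n\log(eL/h)}},\qquad R_{\rm orig}(n,h)\ge\frac{c_\varepsilon}{h\sqrt{n\log(e/h)}}.$$

Propositions 2 and 3 give the first column of Table 1. Proposition 1 and (F2) give the second, because the pairs $(n,h)$ in that column not covered by Proposition 1 have $n$ bounded in terms of $\varepsilon$. In particular, the constant $\frac12$ cannot be improved in either Proposition 1 or Proposition 3.

**Corollary 1 (The constant in the parametric rate).** As $h\to0$,
$$\sup_n\sqrt n\,R_{\rm pert}(n,h)=\exp\Big(\frac{1+o(1)}{2h}\Big),\qquad\sup_n\sqrt n\,R_{\rm orig}(n,h)=h^{-1+o(1)}.$$
Moreover, no bound $R_{\rm pert}(n,h)\le Ch^{-a}(\log n)^b/\sqrt n$ with $b<1$ holds for all $h\le1$ and $n\ge2$.

*Proof.* The risks are at most $9/4$, so Proposition 2 bounds them by $C\sqrt{M/n}$. For the upper bounds, use this below the threshold of Proposition 1 and use $4/\sqrt n$ above it. For the lower bounds and the last claim, take $n=\lfloor\exp(e^{(1/2-\varepsilon)/h})\rfloor$ in Proposition 3, let $h\to0$, and then let $\varepsilon\to0$. ∎

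## 7 Second-Order Platt Scaling

The weights of Section 3.2 also improve the $O_h(\log^{3/2}n/\sqrt n)$ recalibration guarantee of CRGF. Let $\hat D(\vartheta)$ and $\hat N_j(\vartheta)$ be the sample means of $H_\vartheta$ and $H_\vartheta Z_j$. Let $\hat\eta_j(t(\vartheta))$ be $\hat N_j/\hat D$ clipped to $[0,1]$, or $0$ if $\hat D=0$. Form $\hat T$ as in (F3). In both models, $\hat T$ needs only the perturbed score at deployment.

**Corollary 2.** For $h\le1$ and all $n$, we have $\mathbb E\,\mathrm{CE}_2(\hat T)\le C/(h\sqrt n)$ with original scores, and $\mathbb E\,\mathrm{CE}_2(\hat T)\le CL/(h\sqrt n)$ with perturbed scores.

*Proof.* We may assume $M\le n$. Work in the coordinates $\vartheta$. Let $D$ be the density of $\Theta$, and let $\mathcal E=|\hat N_j-\eta_jD|+|\hat D-D|$. Since $\hat\eta_j$ minimizes $|\hat N_j-a\hat D|$ over $a\in[0,1]$,
$$D|\hat\eta_j-\eta_j|\le|\hat N_j-\hat\eta_j\hat D|+\mathcal E\le|\hat N_j-\eta_j\hat D|+\mathcal E\le2\mathcal E.$$
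Lemma 2 gives $\int\mathbb EH_\vartheta^2\le C_1^2M$ and integrated bias at most $C_1M/n$. By Cauchy–Schwarz, $\mathbb E\int\mathcal E\le C\sqrt{M/n}$. Now apply (F3). ∎

## 8 Related Work

**Higher-order and perturbed calibration.** Ahdritz et al. (2025) introduced higher-order calibration. Ciosek et al. (2026) introduced the sech perturbation for first-order calibration. The closest work is CRGF, to whom the target, the analyticity argument and facts (F1)–(F3) are due. To our knowledge, theirs were the best bounds for this problem.

**Calibration measurement and smoothed distances.** Smoothing residuals with a kernel, as in (1), underlies the SmoothECE of Błasiok and Nakkiran (2024). Goldfeld et al. (2020) and Hore and Barber (2026) study plug-in estimates of smoothed total variation from noise-free samples. That plug-in argument readily gives $O(1/(h\sqrt n))$ in the original-score model. It does not apply to perturbed scores, and Table 1 shows that this bound is not sharp in $h$. The sign-based estimator is from Berta et al. (2026). We control its bias by a margin argument in the style of Audibert and Tsybakov (2007), with the margin condition derived from the perturbation.

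**Nonsmooth functionals.** Approximating the absolute value for upper bounds and matching moments for lower bounds go back to Lepski, Nemirovski and Spokoiny (1999). Cai and Low (2011) and Jiao, Han and Weissman (2018) obtained sharp rates this way in Gaussian and discrete models. Zhou and Li (2019) use Fourier truncation for bias reduction under Gaussian noise. Moment-matching priors with a constrained absolute mean appear in tolerant testing (Canonne et al., 2022; Kania et al., 2025), and Lemma 6 is an explicit construction of that kind. The additional difficulty here is that every hard instance must arise by perturbing a feasible predictor. Lemmas 4 and 5 address this.

## 9 Conclusion

For a fixed bandwidth, the perturbed second-order calibration error can be estimated at rate $n^{-1/2}$, eventually with an absolute constant. This regime begins at $\log\log n\sim1/(2h)$. For smaller samples, down to $n=h^{-2}\log^2(e/h)$, the risk has order $\sqrt{M/(n\log(eM))}$, and recording the original scores reduces $M$ from $(L/h)^2$ to $h^{-2}$. Appendix C lists what remains open.

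## References

- G. Ahdritz, A. Gollakota, P. Gopalan, C. Peale and U. Wieder. Provable uncertainty decomposition via higher-order calibration. ICLR, 2025.
- J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- E. Berta, S. Braun, F. Bach, M. I. Jordan and D. Holzmüller. V-ECE: Estimating general expected calibration errors. arXiv:2602.24230, 2026.
- J. Błasiok and P. Nakkiran. Smooth ECE: Principled reliability diagrams via kernel smoothing. ICLR, 2024.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- C. Canonne, A. Jain, G. Kamath and J. Li. The price of tolerance in distribution testing. COLT, 2022.
- K. Ciosek, N. Felicioni, S. Ghiassian, et al. Measuring uncertainty calibration. ICLR, 2026. arXiv:2512.13872.
- K. Ciosek, B. Rafiee, S. Ghiassian and N. Felicioni (CRGF). The minimax rate of perturbed second-order calibration. arXiv:2605.07808, 2026.
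- R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.
- Z. Goldfeld, K. Greenewald, J. Niles-Weed and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- R. Hore and R. F. Barber. Distribution-free certificate of similarity between distributions with blurred total variation distance. arXiv:2602.05862, 2026.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- L. Kania, T. Manole, L. Wasserman and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- F. Zhou and P. Li. A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. arXiv:1911.02010, 2019.

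## A Proofs

### A.1 Auxiliary lemma

The following is a version of Cartan's classical estimate. We prove it because the exact exponential dependence on $r$ matters.

**Lemma 3.** Let $0<b\le1$, and let $F$ be holomorphic with $|F|\le1$ on $|\operatorname{Im}z|<\pi b/2$. Suppose $|F(x_0)|\ge e^{-A}$ for some real $x_0$ and $A>0$. Then, for every interval $I\subset[x_0-r,x_0+r]$ of length at most one,
$$\int_I|F(x)|^{-\alpha}dx\le C,\qquad\alpha=\frac{e^{-r/b}}{4A}.$$

*Proof.* The map $\zeta=e^{(z-x_0)/b}$ sends the strip onto the right half-plane. It sends $I$ into $[1/E,E]$, where $E=e^{r/b}$. Factoring out the Blaschke product of the zeros $a_k$ gives
$$-\log|F|=\chi(\zeta)+\sum_kG_k(\zeta),\qquad G_k(\zeta)=\log\left|\frac{\zeta+\bar a_k}{\zeta-a_k}\right|\ge0,$$
where $\chi\ge0$ is harmonic and $\chi(1)+\sum_kG_k(1)\le A$.

Let $\zeta\in[1/E,E]$. Harnack's inequality gives $\chi(\zeta)\le E\chi(1)$. Put
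$$\sigma_k(\zeta)=1-e^{-2G_k(\zeta)}=\frac{4\zeta\operatorname{Re}a_k}{|\zeta+\bar a_k|^2}.$$
Since $|\zeta+\bar a_k|\ge\min(1,\zeta)|1+\bar a_k|$, we have $\sigma_k(\zeta)\le E\sigma_k(1)$. The inequalities $y/(1+y)\le1-e^{-y}\le y$ then give
$$G_k(\zeta)\le E\,G_k(1)\,(1+2G_k(\zeta)).$$
Set $p_k=G_k(1)/A$, so that $\sum_kp_k\le1$. We obtain $-\log|F|\le EA(1+2\sum_kp_kG_k)$, and by convexity
$$|F|^{-\alpha}\le e^{1/4}\Big(1+\sum_kp_ke^{G_k/2}\Big).$$
With $x_k=x_0+b\log|a_k|$,
$$e^{G_k}\le\frac{\zeta+|a_k|}{|\zeta-|a_k||}=\coth\frac{|x-x_k|}{2b}\le1+\frac2{|x-x_k|}.$$
The square root of the last expression has integral at most $C$ over $I$. ∎

### A.2 Proof of the margin condition (Lemma 1)

Fix $j$ and $t_2\in[0,\frac14]$, and regard $\eta,v,\Delta$ as functions of the first coordinate. With $\rho(U)=\kappa_h(t_2-U_2)/\mathcal N(U)$,
$$\eta(z)=\frac{\mathbb E[Z_j\,\rho(U)\operatorname{sech}((z-U_1)/h)]}{\mathbb E[\rho(U)\operatorname{sech}((z-U_1)/h)]}.$$
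This formula takes values in $[0,1]$ for all real $z$.

**A bounded holomorphic function.** As in CRGF's analyticity lemma, $|\arg\operatorname{sech}(x+iy)|\le|y|$ for $|y|<\pi/2$. Hence the real part of the denominator is at least $\cos(\operatorname{Im}z/h)$ times the expected modulus of its integrand. On the strip $|\operatorname{Im}z|<\pi\bar h/2$, the function $\eta$ is therefore holomorphic. Since $\bar h/h=1-\bar h$, it satisfies $|\eta|\le1/\sin(\pi\bar h/2)\le1/\bar h$ there.

For $z=x+iy$ in this strip, $|v(z)|\le x^2+3.5$ and $|z^2+4|\ge x^2+1.5$. Thus
$$F(z)=\frac{\bar h\,\Delta(z)}{4(z^2+4)}$$
satisfies $|F|\le1$ on the strip and $|F|\le|\Delta|$ on the real line.

**Two points where $\Delta$ is not small.** At $x_+=1+\bar h$ we have $|\Delta(x_+)|\ge\bar h$. We claim that some $x_-\in[-2,0)$ satisfies
$$|\Delta(x_-)|\ge\bar h^2/3,\qquad|x_-|\le4\bar h\log(e/\bar h).$$
If $h>1$, take $x_-=-2$.

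If $h\le1$, use $\operatorname{sech}s=2e^s/(1+e^{2s})$. For $x\le0$, the weights defining $\eta(x)$ are proportional to $\rho(U)e^{-U_1/h}$ times a factor in $[(1+e^{2x/h})^{-1},1]$. Hence $|\eta(x)-\eta(-\infty)|\le e^{2x/h}$. With $d=h\log(e/h)\in[h,1]$, we get
$$|\eta(-2d)-\eta(-d)|\le2h^2/e^2,\qquad|v(-2d)-v(-d)|\ge h^2.$$
So one of $-d$ and $-2d$ serves as $x_-$.

**Conclusion.** We have $|F(x_\pm)|\ge\bar h^3/96$. Apply Lemma 3 to $[0,\frac12]$ with base point $x_-$, and to $[\frac12,1]$ with base point $x_+$, taking
$$b=\bar h,\qquad A=\log(96/\bar h^3)\le C/\bar h,\qquad r=\tfrac12+4\bar h\log(e/\bar h).$$
Since $1/\bar h=1+1/h$, the resulting exponent satisfies $\alpha\ge c\bar h^5e^{-1/(2h)}$. Integrating over $t_2$ gives $\int_{\mathcal R}|\Delta_j|^{-\alpha}\le C$. The lemma follows from $q\le C\bar h^{-2}$ and Markov's inequality. ∎

### A.3 Proof of the bounds on the weights (Lemma 2)

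With original scores, the bias is zero, and $H_\vartheta$ is a probability density bounded by $Ch^{-2}$. With perturbed scores, the first two bounds follow from those on $V_N$. It remains to bound the bias.

Both $f(\cdot\mid u)$ and $\mathbb E[H_\vartheta\mid U=u]$ are products of two factors with bounded $L^1$ norms, so it suffices to treat one coordinate. For $b\in\{1,\frac14\}$, the corresponding factor of $f(\cdot\mid u)$ is
$$f_0(\vartheta)=c_u\,\kappa_h\big(\tfrac b2(1-\cos\vartheta)-u\big)\,\tfrac b2\sin\vartheta,\qquad c_u\le C.$$
This function is odd and $2\pi$-periodic, with $L^1$ norm $2$ over a period. By oddness, the matching factor of $\mathbb E[H_\vartheta\mid U=u]$ is $V_N*f_0$.

Let $\vartheta$ be real and let $\zeta\in\mathbb C$ satisfy $|\zeta|\le h/2$. Moving from $\vartheta$ to $\vartheta+\zeta$ changes the argument of $\kappa_h$ by at most $h/2$ and the sine by at most $h$. Also, for real $x$ and complex $|s|\le\frac12$,
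$$|\operatorname{sech}(x+s)|\le\frac{e^{1/2}}{\cos(1/2)}\operatorname{sech}x\le2\operatorname{sech}x.$$
Hence $|f_0(\vartheta+\zeta)|\le2|f_0(\vartheta)|+C$. Cauchy's estimate gives $\|f_0^{(r)}\|_1\le Cr!\,(2/h)^r$.

By Favard's theorem in $L^1$ (DeVore and Lorentz, 1993, Chapter 7), a smooth periodic $f_0$ is within $\frac\pi2N^{-r}\|f_0^{(r)}\|_1$ of a trigonometric polynomial of degree less than $N$. Taking $r=\lceil L\rceil$,
$$\|V_N*f_0-f_0\|_1\le C\Big(\frac{2r}{Nh}\Big)^r\le Ce^{-L}\le\frac C{nh^2}\le\frac{CM}n.\qquad∎$$

### A.4 Proof of the parametric rate (Proposition 1)

**Step 1: Variance.** Given the first half of the sample, the output averages at least $n/2$ i.i.d. terms bounded by $9/4$. Its conditional standard deviation is at most $\frac94\sqrt{2/n}<3.2/\sqrt n$.

**Step 2: Bias.** The conditional mean is $\sum_j\int\hat s_j\Delta_jq$. If $\hat s_j\Delta_j<0$, then $|\Delta_j|\le|\hat\eta_j-\eta_j|$. So for every $\delta>0$,
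$$0\le\int(|\Delta_j|-\hat s_j\Delta_j)\,q\le2\delta\Pr(|\Delta_j(S)|\le\delta)+\frac2\delta\int(\hat\eta_j-\eta_j)^2q.\tag{4}$$

**Step 3: Choice of $\delta$.** Put $y=\log n$ and $y_0=C_0\bar h^{-6}e^{1/(2h)}$. Then $\alpha_hy_0=cC_0/\bar h$ and $\log y_0\le(7+\log C_0)/\bar h$. The function $y/\log y$ increases for $y\ge e$. Hence, if $C_0$ is large enough, $y\ge y_0$ implies $\alpha_hy\ge28\log y$.

Enlarging $C_0$ also ensures that the bound (F1) for $\lfloor n/2\rfloor$ observations is at most $y^4/n$, that the prefactor in Lemma 1 is at most $y$, and that $\delta:=y^5/\sqrt n\le n^{-1/4}$. Then $\delta^{\alpha_h}\le y^{-7}$, and the right side of (4) has expectation at most $4/(y\sqrt n)$. The total error is at most $(3.2+8/y)/\sqrt n\le4/\sqrt n$. ∎

### A.5 Proof of the bandwidth-explicit rate (Proposition 2)

By Chebyshev's inequality, Step 1 of Algorithm 2 fails with probability at most $2/n$. At a cost of $C/n$, we may therefore treat $\Pi,\Pi'$ as independent Poisson processes with intensity $\nu P$, where $P$ is the law of one observation.

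Fix $j$, and put $\mu_\vartheta=\nu\mathbb Ew_\vartheta$ and $\lambda_\vartheta=\nu\mathbb E|w_\vartheta|$. Since $|Z_j-v_j|\le5/4$, Lemma 2 gives
$$|w_\vartheta|\le1,\qquad M\int|w_\vartheta(o)|\,d\vartheta\le1,\qquad\int\lambda_\vartheta\,d\vartheta\le\frac\nu M.\tag{5}$$
Let $I_j=\frac M\nu\int|\mu_\vartheta|\,d\vartheta$. The score $S$ is independent of the labels given $U$. So (1) and Lemma 2 show that $2C_1I_j$ is within $CM/n$ of $\int|g_j|$. It remains to bound $\mathbb E|\hat I_j-I_j|$.

**Step 1: Bias.** For bounded complex $a$, we have $\mathbb E\prod_{o\in\Pi}(1+a(o))=\exp(\nu\mathbb Ea)$. Therefore
$$\mathbb EG_\vartheta(\omega)=e^{i\omega\mu_\vartheta},\qquad\mathbb E|G_\vartheta(\omega)-e^{i\omega\mu_\vartheta}|^2=e^{\omega^2\nu\mathbb Ew_\vartheta^2}-1\le\omega^2\lambda_\vartheta e^{\omega^2\lambda_\vartheta}.\tag{6}$$
For $\omega\le1$, we have $|1-\operatorname{Re}G_\vartheta(\omega)|\le2^{|\Pi|}\omega^2$ and $|\operatorname{Im}G_\vartheta(\omega)|\le2^{|\Pi|}\omega$. This justifies the exchanges of integrals below.

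Truncating (3) at $\Omega$ costs at most $4/(\pi\Omega)$. By Jensen's inequality, Cauchy–Schwarz and (5),
$$\mathbb E\big|\mathbb E[\hat I_j\mid\Pi']-I_j\big|\le\frac{4M}{\pi\nu}\int\Big(4+\sqrt{\lambda_\vartheta/\Lambda}\Big)d\vartheta\le\frac{CM}n+C\sqrt{\frac M{n\Lambda}}.$$

**Step 2: Variance.** Adding a point $o$ to $\Pi$ changes $\hat I_j$ by
$$D_o\hat I_j=\frac M\nu\int w_\vartheta(o)\,\Xi_\vartheta\,d\vartheta,\qquad\Xi_\vartheta=\frac2\pi\int_0^{\Omega_\vartheta}\frac{\operatorname{Im}G_\vartheta(\omega)}\omega\,d\omega.$$
The Poisson Poincaré inequality states that $\operatorname{Var}F\le\nu\int\mathbb E(D_oF)^2\,dP(o)$ for square-integrable $F(\Pi)$ (Last and Penrose, 2017, Theorem 18.7). Together with Cauchy–Schwarz and (5), it gives
$$\mathbb E\operatorname{Var}(\hat I_j\mid\Pi')\le\nu^{-1}\sup_\vartheta\mathbb E\,\Xi_\vartheta^2.$$

We now drop the index $\vartheta$. Given $\Pi'$, the mean of $\Xi$ is $\frac2\pi\int_0^\Omega\frac{\sin\omega\mu}\omega d\omega$, which has absolute value at most $2$. By (6) and Minkowski's inequality, its conditional standard deviation is at most $\Omega\sqrt\lambda\,e^{\Omega^2\lambda/2}\le e^{\Omega^2\lambda}$.

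If $\hat\lambda\ge\lambda/2$, then $2\Omega^2\lambda\le4\Lambda$. The complementary event has probability at most $e^{-\lambda/8}$ by Chernoff's bound, and $2\Omega^2\lambda\le\lambda/8$ always holds. Hence
$$\mathbb E\,\Xi^2\le4+e^{4\Lambda}+1=5+\sqrt{eM}.$$
The stochastic error is thus at most $CM^{1/4}/\sqrt n\le C\sqrt{M/(n\log(eM))}$. This proves the first claim.

**Step 3: The dominant term.** If $x=nh^2\ge\log^2(e/h)$, then in both models
$$h^2M\log(eM)\le2L^2(L+\sqrt x)\le Cx.$$
So $M\log(eM)\le Cn$, and the term $M/n$ is absorbed into the other term. ∎

## B Matching Lower Bound on Rate

We prove Proposition 3. We first build a predictor whose mean is almost exactly calibrated on a rectangle. We then add about $M$ narrow bumps there, with heights drawn from one of two moment-matching priors.

### B.1 Two deconvolution lemmas

Write $\kappa=\kappa_1$. The addition formula for $\cosh$ gives $\kappa(x-s)=\operatorname{sech}(x)\kappa(s)/(1-\tanh x\tanh s)$. Hence, for every $m\ge1$,
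$$\kappa(x-s)=\operatorname{sech}(x)\,\kappa(s)\sum_{k<m}(\tanh x\tanh s)^k+\kappa(x-s)(\tanh x\tanh s)^m.\tag{7}$$

We combine this with the following form of the Hahn–Banach theorem. Let $E$ be an interval, and let $\mathcal L$ be a linear functional on real polynomials of degree less than $m$ such that
$$|\mathcal L(P)|\le B\int_E|P(\tanh s)|\kappa(s)\,ds.\tag{8}$$
Then some $\psi$ supported on $E$, with $\|\psi\|_\infty\le B$, satisfies $\mathcal L(P)=\int P(\tanh s)\psi(s)\kappa(s)\,ds$ for all such $P$.

**Lemma 4 (Restricting the support).** Let $\tau$ be bounded, and suppose $m=\lfloor e^{b/h}/6\rfloor\ge1$. There is $\tau^\circ$ supported on $[-b,b]$ such that $\|\tau^\circ\|_\infty\le2\|\tau\|_\infty$ and
$$|\kappa_h*(\tau^\circ-\tau)(x)|\le3\|\tau\|_\infty|\tanh(x/h)|^m\qquad(x\in\mathbb R).$$

*Proof.* Rescale to $h=1$. The substitution $\tanh s=\cos\varphi$ turns $\kappa(s)\,ds$ into the uniform law on $[0,\pi]$. For $\deg P<m$, expanding $P(\cos\varphi)$ in cosines therefore gives
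$$\max_{[-1,1]}|P|\le2m\int|P(\tanh s)|\kappa(s)\,ds.$$
The set $\{|s|>b\}$ has $\kappa$-mass at most $4e^{-b}/\pi$, so it carries at most half of this integral. Thus $\mathcal L(P)=\int P(\tanh s)\tau(s)\kappa(s)\,ds$ satisfies (8) with $E=[-b,b]$ and $B=2\|\tau\|_\infty$. Let $\tau^\circ$ represent it. When (7) is integrated against $\tau^\circ-\tau$, only the last term remains. ∎

**Lemma 5 (Bumps narrower than the kernel).** For every odd $\ell\ge1$ there is $\psi$ supported on $[-1,1]$, with $\|\psi\|_\infty\le e^{C\ell}$, such that $\phi=\kappa*\psi$ satisfies
$$|\phi(x)|\le\frac{Ce^{-|x|/2}}{(1+\ell|x|)^2}\quad(x\in\mathbb R),\qquad\phi(x)\ge\frac1{10}\quad(|x|\le1/\ell).$$

*Proof.* Let $T_\ell$ be the Chebyshev polynomial, and put
$$Q(y)=\Big(\frac{T_\ell(y)}{\ell y}\Big)^2=\sum_{k<2\ell}Q_ky^k.$$
Since $|T_\ell(y)|=|\sin(\ell\arcsin y)|$, we have $0\le Q(y)\le\min\{1,(\ell y)^{-2}\}$ on $[-1,1]$, and $Q(y)\ge4/\pi^2$ for $|y|\le1/\ell$.

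A polynomial $P$ of degree at most $d$ that is bounded by $1$ on $[-\rho,\rho]$ satisfies $|P(z)|\le e^{d|z|/\rho}$. Indeed, the trigonometric polynomial $P(\rho\sin\zeta)$ is bounded by $e^{d|\operatorname{Im}\zeta|}$, and $|\operatorname{Im}\zeta|\le|\sin\zeta|$. Cauchy's estimate on $|z|=1$ now gives $|Q_k|\le e^{2\ell}$.

Let $m=100\ell$ and $P=\sum_{k<m}P_ky^k$. Cauchy's estimate on $|z|=\frac18$, followed by expansion in Legendre polynomials, gives
$$|P_k|\le8^ke^{m/4}\max_{[-1/2,1/2]}|P|\le8^ke^{m/4}m^2\int_{-1/2}^{1/2}|P|.$$
Substitute $y=\tanh s$ and use $\operatorname{sech}^2\le\pi\kappa$. It follows that $\mathcal L(P)=\sum_{k<2\ell}Q_kP_k$ satisfies (8) with
$$E=\{|\tanh s|\le\tfrac12\}\subset[-1,1],\qquad B=\pi m^2e^{7\ell+m/4}.$$
Let $\psi$ represent it. By (7),
$$|\phi(x)-\operatorname{sech}(x)Q(\tanh x)|\le B2^{-m}\int_{-1}^1\kappa(x-s)\,ds\le4B2^{-m}e^{-|x|}\le\frac{e^{-|x|}}{10\ell^2}.$$
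The upper bound on $|\phi|$ follows from $|\tanh x|\ge|x|/(1+|x|)$. The lower bound follows from $4\operatorname{sech}(1)/\pi^2>1/5$. ∎

### B.2 The two priors

Our bumps overlap. We therefore need priors whose absolute means are of the same order as the gap between them.

**Lemma 6 (Moment matching).** There are absolute constants $c_2,C_2>0$ with the following property. For every positive multiple $K$ of $4$, there are probability measures $\pi_0,\pi_1$ on $[-1,1]$ with equal moments up to order $K$, such that $\mu_b=\int|x|\,d\pi_b$ satisfy
$$\mu_1-\mu_0\ge c_2/K,\qquad\mu_0,\mu_1\le C_2/K.$$

*Proof.* Consider the odd rational function
$$R(z)=\frac1{z(z^2-K^{-2})T_K(z)}.$$
Let $\sigma$ be the symmetric signed measure that places at each pole of $R$ its residue. For $0\le r\le K$ we have $z^rR(z)=O(|z|^{-2})$, so $\int x^r\,d\sigma=0$.

The residue at $0$ is $-K^2$. Those at $\pm1/K$ have size at most $K^2$, because $T_K(1/K)=\cos(K\arcsin(1/K))\ge\frac12$. The other poles are $\pm x_r$, where $x_r=\sin\frac{(2r-1)\pi}{2K}$ for $1\le r\le K/2$. Here $Kx_r\ge\max(r,\frac32)$ and $|T_K'(x_r)|\ge K$, so the residues have size at most $2/(Kx_r^3)$. Summing,
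$$K^2\le|\sigma|(\mathbb R)\le CK^2,\qquad\int|x|\,d|\sigma|\le CK.$$

Now integrate $zR(z)$ around the right half-plane. Since $T_K(iy)=\cosh(K\operatorname{arsinh}y)\le\cosh(Ky)$,
$$\int|x|\,d\sigma=\frac1\pi\int_{\mathbb R}\frac{dy}{(y^2+K^{-2})T_K(iy)}\ge\frac K\pi\int_{\mathbb R}\frac{ds}{(1+s^2)\cosh s}.$$
Take $\pi_1$ and $\pi_0$ to be the normalized positive and negative parts of $\sigma$. ∎

### B.3 The family of distributions

From now on, constants may depend on $\varepsilon$. We may assume that $h\le h_0$ for a sufficiently small $h_0=h_0(\varepsilon)$. Otherwise $n$ and $M$ are bounded in terms of $\varepsilon$, and (F2) proves the claim.

**Scores.** Put $a=\varepsilon/8$ and $J=[0,a/2]$. Let $p$ be the continuous function that equals $1$ on $[2a,1-2a]$, vanishes outside $[a,1-a]$, and is linear in between. Give $U$ the density
$$\gamma\,p(u_1)\mathbf 1_J(u_2)\,\mathcal N(u),$$
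where the normalizer $\gamma$ lies between two positive constants. The support lies in $\mathcal F$, and the factor $\mathcal N(u)$ cancels the normalizer of $k_h$.

**An almost calibrated base point.** Use the convention $\hat p(\xi)=\int p(x)e^{-i\xi x}dx$. Then $\hat p$ is integrable and $\hat\kappa_h(\xi)=\operatorname{sech}(\pi h\xi/2)$. Define a real function $\tau$ by
$$\hat\tau(\xi)=-\frac{i\pi h}2\tanh(\pi h\xi/2)\,\hat p(\xi).$$
Then $\|\tau\|_\infty\le Ch$, and comparing Fourier transforms shows that
$$\kappa_h*\tau(x)=\int\kappa_h(x-s)(x-s)p(s)\,ds.$$
Apply Lemma 4, centred at $\frac12$, with $b=\frac12-2a$. This gives $\tau^\circ$ supported where $p=1$, with $\|\tau^\circ\|_\infty\le Ch$.

If $\mathbb E[Z_1\mid U=u]=u_1+\tau^\circ(u_1)$, then the function $g_1$ in (1) equals
$$g^\circ(t)=\gamma\,(\kappa_h*\mathbf 1_J)(t_2)\cdot\big(\kappa_h*(\tau^\circ-\tau)\big)(t_1).$$
Let $\mathcal B=[\frac12-a,\frac12+a]\times[\frac a8,\frac{3a}8]$. Since $\tanh(a/h)\le\exp(-e^{-2a/h})$, Lemma 4 gives
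$$\sup_{\mathcal B}|g^\circ|\le Ch\exp\big(-\tfrac1{12}e^{(1/2-\varepsilon/2)/h}\big)\le n^{-2}.\tag{9}$$
The last inequality uses the hypothesis $\log n\le e^{(1/2-\varepsilon)/h}$.

**Bumps.** Let $\ell$ be an odd integer, chosen below, and put $w=h/\ell$. Let $D\ge2$ be a large absolute constant, fixed in B.4. Pack $\mathcal B$ with $M_0\asymp w^{-2}$ disjoint axis-parallel squares $\mathcal B_k$ of side $Dw$, with centres $z_k$. With $\psi,\phi$ from Lemma 5, define
$$\Psi_k(u)=\prod_{r=1}^2\psi\Big(\frac{u_r-z_{k,r}}h\Big),\qquad\Phi_k(t)=\prod_{r=1}^2\phi\Big(\frac{t_r-z_{k,r}}h\Big).$$
Convolving $\Psi_k$ with $\kappa_h$ in both coordinates gives $\Phi_k$. For small $h$, the square $z_k+[-h,h]^2$ that supports $\Psi_k$ lies where $p(u_1)\mathbf 1_J(u_2)=1$. Each point lies in at most $C\ell^2$ of these squares, so $\sum_k|\Psi_k|\le e^{C_3\ell}$ for an absolute constant $C_3$.

**Parameters.** Write $x=nh^2\ge1$. In the original-score model, take $\ell=1$. In the perturbed-score model, take the largest odd $\ell\le\max\{1,\log x/(4C_3+8)\}$, so that $\ell\asymp L$. In both models, $w^{-2}\asymp M$.

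Let $K$ be the least multiple of $4$ with $2^K\ge10M_0$. Then $K\asymp\log(eM)$. Set
$$A=\frac{c_1}w\sqrt{\frac Kn},$$
where $c_1>0$ is a small constant. The hypothesis $x\ge\log^2(e/h)$ gives $K\le C\ell\sqrt x$. Therefore
$$Ae^{C_3\ell}\le Cc_1\ell^{3/2}x^{-1/4}e^{C_3\ell}\le Cc_1e^{(C_3+2)\ell}x^{-1/4}\le Cc_1.\tag{10}$$

**Labels.** For $\theta\in[-1,1]^{M_0}$, prescribe the conditional moments $\beta_j(u)=\mathbb E[Z_j\mid U=u]$ by
$$\beta_1(u)=u_1+\tau^\circ(u_1)+A\sum_k\theta_k\Psi_k(u),\qquad\beta_2(u)=\frac{u_1+u_1^2}2.$$
By (10), $|\beta_1-u_1|\le a/16$ when $c_1$ and $h$ are small. On the support of $U$ we have $u_1(1-u_1)\ge a/2$, and hence
$$\beta_1-\beta_2\ge a/8,\qquad\beta_2-\beta_1^2\ge a/8.$$
These moments are realized by taking $X=(U,V)$, with $V$ independent and uniform on $[0,1]$, and
$$f^*(u,v)=\frac{\beta_2(u)}{\beta_1(u)}\,\mathbf 1\Big\{v\le\frac{\beta_1(u)^2}{\beta_2(u)}\Big\}.$$
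Given $U$, the label pairs $11,10,01,00$ have probabilities
$$\beta_2,\qquad\beta_1-\beta_2,\qquad\beta_1-\beta_2,\qquad1-2\beta_1+\beta_2.\tag{11}$$
Each of these is at least $a/8$.

### B.4 The gap

The function $g_2$ does not depend on $\theta$, and
$$g_1=g^\circ+\gamma A\sum_k\theta_k\Phi_k.$$
Let $I=\int_{\mathcal B_k}|\Phi_k|$, which is the same for every $k$. Lemma 5 gives $I\asymp w^2$ and $\int_{\mathcal B_k^c}|\Phi_k|\le Cw^2/D$, with absolute constants. Fix $D$ so that the last integral is at most $\delta I$, where $\delta=c_2/(8C_2)$.

Put $\Sigma=\sum_k|\theta_k|$. Replacing each $\Phi_k$ by $\Phi_k\mathbf 1_{\mathcal B_k}$ changes $g_1$ by at most $\delta\gamma AI\Sigma$ in $L^1$. The replaced bumps have disjoint supports inside $\mathcal B$. By (9),
$$\big|\mathrm{CE}_2^{\rm pert}(\theta)-\mathrm{CE}_2^{\rm pert}(0)-\gamma AI\Sigma\big|\le\delta\gamma AI\Sigma+2n^{-2}.$$

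Under the prior $\pi_b^{\otimes M_0}$ from Lemma 6, the event $\mathcal E_b=\{|\Sigma-M_0\mu_b|\le4\sqrt{M_0}\}$ has probability at least $15/16$. Every value of the target on $\mathcal E_1$ exceeds every value on $\mathcal E_0$ by at least
$$\Gamma:=\gamma AI\Big(\frac{3c_2M_0}{4K}-8\sqrt{M_0}\Big)-\frac4{n^2}.$$
As $h\to0$, we have $\sqrt{M_0}/K\to\infty$ uniformly in $n$. Also $IM_0\asymp1$, $A/K\ge c/\sqrt n$ and $n\ge h^{-2}$. Thus, once $c_1$ is fixed and $h_0$ is small enough,
$$\Gamma\ge\frac{cA}K\ge c'\sqrt{\frac M{n\log(eM)}}.\tag{12}$$

### B.5 Total variation bound

Fix $k$ and all coordinates of $\theta$ other than $\theta_k$. Let $P_*$ be the law of one observation at $\theta_k=0$. By (11), the law at $\theta_k$ has density $1+\theta_k\xi$ with respect to $P_*$, where $\mathbb E_*\xi=0$. We claim that
$$\mathbb E_*\xi^2\le CA^2w^2=Cc_1^2K/n.\tag{13}$$

With original scores, $|\xi|\le CA|\Psi_k(U)|$. Since $\ell=1$ and $U$ has bounded density, (13) follows.

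With perturbed scores, $|\xi|\le CA|\Phi_k(S)|/q(S)$. The mass of $U$ in $z_k+[-h,h]^2$ alone gives $q(t)\ge c\exp(-\|t-z_k\|_1/h)$. By Lemma 5,
$$\int_{\mathcal R}\frac{\Phi_k^2}q\le C\int_{\mathbb R^2}\prod_{r=1}^2\Big(1+\frac{|t_r-z_{k,r}|}w\Big)^{-4}dt\le Cw^2.$$
This proves (13) in the second model.

Choose $c_1$ small enough that $en\,\mathbb E_*\xi^2\le K/4$. The likelihood ratio of the sample is $\prod_i(1+\theta_k\xi_i)$. Products of the $\xi_i$ over distinct index sets are orthogonal under $P_*^{\otimes n}$, and the two priors share their first $K$ moments. Hence
$$\Big\|\int\prod_{i=1}^n(1+s\xi_i)\,d(\pi_1-\pi_0)(s)\Big\|_{L^2(P_*^{\otimes n})}^2\le4\sum_{r>K}\binom nr(\mathbb E_*\xi^2)^r\le4\sum_{r>K}4^{-r}\le4\cdot4^{-K}.$$
So changing the prior of $\theta_k$ from $\pi_0$ to $\pi_1$ moves the law of the sample by at most $2^{-K}$ in total variation. By convexity, this remains true when the other coordinates are random and independent of $\theta_k$.

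Let $\mathbb P_b$ be the law of the sample under $\pi_b^{\otimes M_0}$. Changing one coordinate at a time gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le M_02^{-K}\le1/10.$$

### B.6 Le Cam

Suppose an estimator has worst-case risk $r$. Test between the two priors by comparing it with the midpoint of the gap in B.4. By Markov's inequality, each error probability is at most $2r/\Gamma+1/16$. The two error probabilities sum to at least $1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge9/10$. Hence $r\ge\Gamma/6$. Combining this with (12) and (2) proves Proposition 3. ∎

**Remark 1 (Revealing the inputs).** The original-score bound persists if the estimator also sees $X$. Add to $X$ an independent coordinate $V'$, uniform on $\{1,\dots,100n^2\}$. In the definition of $f^*$, replace $V$ by $V+\zeta_{V'}\bmod1$, where the shifts $\zeta_i$ are i.i.d. uniform on $[0,1]$ under both priors. The target does not depend on the shifts. The sampled values of $V'$ are distinct except with probability at most $1/200$. When they are distinct, the pairs $(V,V')$ are independent of the scores, the labels and $\theta$. The total variation distance therefore grows by at most $1/200$, and $r\ge\Gamma/6$ still holds.

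## C Open Questions

1. Determine the risk inside the critical window $h\log\log n=\frac12+o(1)$.
2. Determine the risk for $nh^2<\log^2(e/h)$, where Proposition 2 holds but we do not prove a matching lower bound.
3. Extend the rates and the transition to multiclass classification.
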